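# EXACT ASYMPTOTICS FOR BAYESIAN HISTOGRAMS AND POLYGONS

Claude

*Autonomous unpublished manuscript*

A density on $[0,1]$ is estimated from $n$ independent observations through a prior on histograms, or on the polygons obtained by smoothing them. The number of equal bins is random and the bin weights are Dirichlet with bounded parameters. The sampling density is assumed positive and nonconstant, with one square-integrable derivative for histograms and two for polygons. For the usual priors, such as a geometric number of bins with uniformly distributed weights, we show that the posterior concentrates on a thin Hellinger shell around the truth. We compute the radius, constant included, and prove that the Bayes' estimator lies at the same distance. For histograms the radius has order $(\log n/n)^{1/3}$. For polygons it has order $(\log n/n)^{2/5}$ if the derivative vanishes at both endpoints, and $(\log n/n)^{3/8}$ otherwise. No prior of the family that is independent of $n$ can improve, for all large $n$, even on the constant of the geometric-uniform prior. An explicit prior depending on $n$, but not on the density, removes the logarithm and attains asymptotically the smallest posterior radius possible in the family.

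*AMS subject classifications.* Primary 62G07, 62G20.

*Key words and phrases.* Bayes' estimator, Dirichlet prior, exact constant, histogram, lower bound, polygon, posterior rate.

## 1. Introduction

Let $X^{(n)}=(X_1,\dots,X_n)$ be a sample from a distribution $P_0$ on $[0,1]$ with Lebesgue density $f_0$. We ask how far the posterior of a Bayesian histogram or polygon lies from $f_0$ in the Hellinger distance $d_H(f,g)=\{\int(\sqrt f-\sqrt g)^2\}^{1/2}$.

The priors are those of Scricciolo (2003). Divide $[0,1]$ into $k$ equal bins, with midpoints $c_j=(j-\frac12)/k$. For histograms, let $N_j$ be the indicator of the $j$th bin. For polygons, let $N_j$ be the continuous function with $N_j(c_i)=\mathbb I\{i=j\}$ that is linear between consecutive midpoints and constant on $[0,c_1]$ and $[c_k,1]$. In both cases $\sum_jN_j=1$ and $\int N_j=1/k$. A prior $\Pi$ on pairs $(K,f)$ is specified in three steps:

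(a) the number of bins $K$ has probability mass function $\rho$;

(b) given $K=k$, the weights $(w_1,\dots,w_k)$ have law $\Pi_k=\mathrm{Dir}(\alpha_{1,k},\dots,\alpha_{k,k})$;

(c) the density is $f=\sum_j\theta_jN_j$, where $\theta_j=kw_j$.

The set of densities in (c) is denoted by $\mathcal M_k$. Throughout, $0<\alpha_{j,k}\le M$ for a constant $M$. A prior is called *fixed* if it does not depend on $n$. The Bayes' estimator $\hat f_n$ is the posterior mean of $f$.

For geometric $\rho$ and positive $f_0$, Scricciolo (2003) bounded the posterior rate by $n^{-1/3}(\log n)^{5/6}$ for histograms at Lipschitz densities, and by $n^{-3/8}(\log n)^{7/8}$ for polygons at twice continuously differentiable densities. She left open whether these rates are sharp, and whether the logarithms come from the prior or from the proof.

We answer both questions. We always assume that $f_0$ is strictly positive on $[0,1]$ and nonconstant, and that one of the following cases holds. Each case defines an exponent $s$ and a constant $A>0$.

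**(H)** Histograms, with $f_0$ absolutely continuous and $f_0'\in L_2$:
$$s=2,\qquad A=\frac1{12}\int\frac{(f_0')^2}{f_0}.$$

**(P1)** Polygons, with $f_0'$ absolutely continuous, $f_0''\in L_2$, and $f_0'(0),f_0'(1)$ not both zero:
$$s=3,\qquad A=\frac{3\sqrt3-1}{192}\left\{\frac{f_0'(0)^2}{f_0(0)}+\frac{f_0'(1)^2}{f_0(1)}\right\}.$$

**(P2)** Polygons, with the same smoothness as in (P1) and $f_0'(0)=f_0'(1)=0$:
$$s=4,\qquad A=\frac1{720}\int\frac{(f_0'')^2}{f_0}.$$

Apart from the uniform density, these cases include all densities covered by the two bounds just quoted.

For geometric $\rho$ and $\alpha_{j,k}=1$, we prove that under the posterior
$$d_H(f_0,f)\sim\frac12A^{1/(2s+2)}\left\{\frac{\log n}{(s+1)n}\right\}^{s/(2s+2)}.\tag{1}$$
The same equivalence holds in probability for $d_H(f_0,\hat f_n)$, so averaging over the number of bins brings no first-order gain. No fixed prior of the form (a)–(c) has a smaller constant for all large $n$. When the prior may depend on $n$, the smallest posterior radius is asymptotically
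$$\varepsilon_n^*=\frac12\min_{x>0}\left(Ax^{-s}+\frac{2x}n\right)^{1/2}=\frac{\sqrt{s+1}}2A^{1/(2s+2)}\left(\frac2{sn}\right)^{s/(2s+2)}.\tag{2}$$
We give a prior that attains it without knowledge of $A$ or, for polygons, of which case holds.

Later work on these and related priors gives upper bounds with unspecified constants. Scricciolo (2007) obtained $(\log n/n)^{1/3}$ for histograms and, under boundary conditions, $n^{-2/5}$ up to a logarithm for polygons. Shen and Ghosal (2015) treat spline priors, and Simensen, Christensen and Hjort (2025) irregular histograms. Rousseau and Szabó (2020) prove oracle upper bounds for sieve priors, histograms included, and trace the logarithm to the penalty implicit in the marginal likelihood. The closest exact results are those of Hall and Hannan (1988) and Yu and Speed (1992), who expand the code length of a histogram in order to select the number of bins. In case (H) with uniform weights, the leading terms of our marginal likelihood expansion and the resulting number of bins are essentially theirs.

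The idea of removing a logarithm through model weights that depend on $n$ is found in Ghosal, Lember and van der Vaart (2008), for log-spline models. They also express the belief that the logarithm is intrinsic to their prior with fixed weights. Weights that imitate a chosen information criterion are discussed by Dellaportas, Forster and Ntzoufras (2012). Our use of Jeffreys' prior rests on its equalizing property; see Clarke and Barron (1994). To our knowledge, the exact losses of the posterior and of the Bayes' estimator, and the two optimality statements over the whole family, are new.

Section 2 contains the theorems and their proofs, and Section 3 discusses their scope. Three auxiliary propositions are proved in the Appendix.

## 2. Exact convergence rate of the posterior

Write $\langle g,h\rangle=\int gh/f_0$ and let $\|\cdot\|$ be the corresponding norm, which is equivalent to the $L_2$-norm $\|\cdot\|_2$. Let $V_k$ be the span of $N_1,\dots,N_k$ and put $V_k^0=\{g\in V_k:\int g=0\}$. Among the elements of $V_k$ with integral one, let $f_k$ be closest to $f_0$ in $\|\cdot\|$. Define
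$$a_k=\|f_k-f_0\|^2,\qquad B_k=\{f_k+g:\ g\in V_k^0,\ \|g\|\le k^{-5/8}\}.$$
Since $f_k-f_0$ is orthogonal to $V_k^0$, we have $\|f-f_0\|^2=a_k+\|f-f_k\|^2$ on $\mathcal M_k$. The letters $c,C$ denote positive constants that may change from line to line.

**PROPOSITION 1.**

(i) *As $k\to\infty$, $a_k\sim Ak^{-s}$ and $\|f_k-f_0\|_\infty^2=O(ka_k)$.*

(ii) *For large $k$, $B_k\subset\mathcal M_k$ and $\sup_{f\in B_k}\|f-f_0\|_\infty=O(k^{-1/8})$.*

(iii) *If $k\to\infty$, $f\in\mathcal M_k$ and $k\,d_H^2(f_0,f)\to0$, as happens on $B_k$, then*
$$4d_H^2(f_0,f)=(1+o(1))\,(a_k+\|f-f_k\|^2).\tag{3}$$

(iv) *For all $k\ge1$ and $f\in\mathcal M_k$, $d_H^2(f_0,f)\ge ck^{-s}$.*

We next describe the posterior within one model. Let $P_n$ be the empirical measure and set
$$\ell_n(f)=\sum_{i=1}^n\log\frac f{f_0}(X_i),\qquad m_k=\int_{B_k}e^{\ell_n}\,d\Pi_k,$$
$$\mathcal K_n=\{k:\ n^{1/10}\le k\le n^{2/5}\},\qquad\Lambda_k=k+\frac{na_k}{\log n}.$$
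Let $Q_k$ be the posterior given $K=k$ and $f\in B_k$, and let $\bar f_k$ be its mean. Put $\bar\alpha_k=\sum_j\alpha_{j,k}$. Finally, let $q=1$ for histograms and $q=(2+\sqrt3)/6$ for polygons.

**PROPOSITION 2.** *There are events $E_n$, not depending on the prior, with $P_0^n(E_n^c)=O(n^{-2})$, on which the following hold for large $n$ and all $k\in\mathcal K_n$. The remainders are uniform over $E_n$, over $k$ and over Dirichlet parameters in $(0,M]$.*

(i) *There is $\hat g_k\in V_k^0$ with $n\|\hat g_k\|^2=(1+o(1))k$ such that, uniformly in $f\in\mathcal M_k$,*
$$P_n(f/f_0)-1=\langle f-f_k,\hat g_k\rangle+o(\Lambda_k/n).$$

(ii) *$\ell_n\le-\sqrt n/3$ on $\mathcal M_k\setminus B_k$, and also on $\mathcal M_j$ for every $j<n^{1/10}$.*

(iii) *We have*
$$-\log m_k=\frac{na_k}2+\frac k2\log\frac{qn}k+D_k+o(\Lambda_k),$$
*where $D_k=\log\bar\alpha_k-\sum_j\log\alpha_{j,k}+O(k)$. If all $\alpha_{j,k}=\frac12$, then $D_k=o(k)$.*

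(iv) *For every $\delta>0$ there is $c>0$ such that, for large $n$,*
$$Q_k\left(\left|\frac{4d_H^2(f_0,f)}{a_k+2k/n}-1\right|>\delta\right)\le e^{-ck}.$$

(v) *$n\|\bar f_k-f_k-\hat g_k\|^2=o(\Lambda_k)$ and $n\int\|f-\bar f_k\|^2\,dQ_k\ge k-o(\Lambda_k)$.*

To first order, a fixed prior matters only through
$$\psi_k=-\log\rho(k)-\sum_{j=1}^k\log\alpha_{j,k}+\log\bar\alpha_k .$$
Since $\bar\alpha_k\ge\alpha_{1,k}$, we always have $\psi_k\ge-(k-1)\log M$.

**THEOREM 1.** *Let $f_0$ be positive and nonconstant, and let (H), (P1) or (P2) hold. Consider a fixed prior with $\rho(k)=O(e^{-\beta k})$ for some $\beta>0$ and $\psi_k/(k\log k)\to\gamma\in[0,\infty)$. Put*
$$k_n=\left\{\frac{s(s+1)An}{(s+2\gamma)\log n}\right\}^{1/(s+1)},\qquad\varepsilon_n(\gamma)=\frac12\left(Ak_n^{-s}\right)^{1/2}.$$
*Then, for every $\delta>0$,*
$$\Pi\left(\left|\frac{d_H(f_0,f)}{\varepsilon_n(\gamma)}-1\right|\le\delta,\ \left|\frac K{k_n}-1\right|\le\delta\ \middle|\ X^{(n)}\right)\to1$$
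*$P_0^\infty$-almost surely.*

PROOF. By the Borel–Cantelli lemma, almost surely $E_n$ occurs for all large $n$. Define
$$F_n(k)=\frac{na_k}2+\frac k2\log\frac nk+\psi_k .$$
For large $n$ and $k\in\mathcal K_n$, the lower bound on $\psi_k$ gives
$$F_n(k)\ge\tfrac12na_k+\tfrac14k\log n\ge\tfrac14\Lambda_k\log n.\tag{4}$$
Hence, by Proposition 2(iii),
$$-\log\{\rho(k)m_k\}=(1+o(1))F_n(k)\quad\text{uniformly on }\mathcal K_n.\tag{5}$$
Relations (4) and (5) hold for every prior, both sides of (5) being infinite when $\rho(k)=0$.

Let $L_n=nAk_n^{-s}/2$, which has order $k_n\log n=O(n^{1/3}\log n)$, and write $x=k/k_n$. Since $\log k_n\sim(\log n)/(s+1)$, Proposition 1(i) and the assumption on $\psi_k$ give
$$F_n(k)/L_n=x^{-s}+sx+o(1)\tag{6}$$
uniformly for $x$ in compact subsets of $(0,\infty)$. On all of $\mathcal K_n$, (4) gives $F_n(k)/L_n\ge c(x^{-s}+x)$. The function $x^{-s}+sx$ has its unique minimum, $s+1$, at $x=1$.

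It follows that $\int e^{\ell_n}d\Pi\ge\exp\{-(s+1+o(1))L_n\}$. Let
$$G_n(\delta)=\{|K/k_n-1|\le\delta,\ f\in B_K\}.$$
We split the integral over the complement of $G_n(\delta)$ into three parts.

- The sets $B_k$ with $k\in\mathcal K_n$ and $|k/k_n-1|>\delta$ contribute at most $n\exp\{-(s+1+c)L_n\}$, where $c=c(\delta)>0$.
- The sets in Proposition 2(ii) contribute at most $e^{-\sqrt n/3}$.
- The contribution of $\{K>n^{2/5}\}$ has expectation $O(\exp\{-\beta n^{2/5}\})$. By Markov's inequality and the Borel–Cantelli lemma, almost surely it is eventually below $\exp\{-\beta n^{2/5}/2\}$.

Therefore, almost surely,
$$\Pi(G_n(\delta)^c\mid X^{(n)})\le1/n\quad\text{for all large }n.\tag{7}$$
Given $G_n(\delta)$, the posterior is a mixture of the $Q_k$ with $|k/k_n-1|\le\delta$. For these $k$ and small $\delta$, we have $a_k+2k/n=(1+O(\delta)+o(1))Ak_n^{-s}$. Since $\delta$ is arbitrary, Proposition 2(iv) completes the proof. $\square$

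REMARK 1. Let $\rho$ be geometric. The choice $\alpha_{j,k}=1$ has $\gamma=0$ and gives (1). If the $\alpha_{j,k}$ are the bin masses of a measure with continuous positive density, then $\gamma=1$, and the radius is larger by the factor $(1+2/s)^{s/(2s+2)}$.

If the existence of $\gamma$ is replaced by $\psi_k=O(k\log k)$, take $k_n$ as for $\gamma=0$. Then $F_n(\lceil k_n\rceil)=O(L_n)$, and the same proof confines $K/k_n$ to a compact subset of $(0,\infty)$. The posterior distance then lies between two positive multiples of $(\log n/n)^{s/(2s+2)}$.

To obtain lower bounds with no assumption on $\rho$, we must also deal with very fine partitions.

**PROPOSITION 3.** *Let $U_n=\{f:d_H(f_0,f)\le n^{-5/16}\}$. For large $n$, the set $U_n\cap\mathcal M_k$ is empty if $k<n^{1/10}$ and is contained in $B_k$ if $k\in\mathcal K_n$. Moreover,*
$$\Pi_k(U_n\mid X^{(n)})=O(n^{-1/80})$$
*uniformly over $k>n^{2/5}$, over all samples and over Dirichlet parameters in $(0,M]$.*

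Both $\varepsilon_n(0)$ and $\varepsilon_n^*$ are $o(n^{-5/16})$, so the proposition applies to balls with these radii.

**THEOREM 2.** *Let $f_0$ be as in Theorem 1. For every fixed prior, with arbitrary $\rho$ and arbitrary $\alpha_{j,k}\in(0,M]$, and for every $\delta\in(0,1)$,*
$$\liminf_{n\to\infty}\Pi\big(d_H(f_0,f)\le(1-\delta)\varepsilon_n(0)\mid X^{(n)}\big)=0$$
*$P_0^\infty$-almost surely.*

PROOF. Take $k_n$ and $L_n$ as in the preceding proof, with $\gamma=0$. Fix a sample sequence for which $E_n$ eventually occurs. Suppose that the posterior probability in the statement exceeds some $\eta>0$ for all large $n$.

By Proposition 3, there is $\kappa_n\in\mathcal K_n$ such that the event
$$\{K=\kappa_n,\ f\in B_{\kappa_n},\ d_H(f_0,f)\le(1-\delta)\varepsilon_n(0)\}$$
has posterior probability at least $\eta/n$. This event is nonempty, so (3) and Proposition 1(i) give, for large $n$,
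$$na_{\kappa_n}/2\le(1-\delta)L_n,\qquad\kappa_n\ge k_n.\tag{8}$$
Also $\rho(\kappa_n)>0$, and $\rho(\kappa_n)m_{\kappa_n}\ge(\eta/n)\rho(k)m_k$ for every $k\in\mathcal K_n$. By (4) and (5),
$$F_n(\kappa_n)\le(1+o(1))\min_{k\in\mathcal K_n}F_n(k).\tag{9}$$

Put $v_n=F_n(\kappa_n)/L_n<\infty$. Because $\psi_k\ge-Ck$, the function $F_n$ is at least $1-o(1)$ times its version with $\psi_k=0$. The computation in (6) applies to that version, so
$$\liminf_nv_n\ge s+1.\tag{10}$$

We now compare two sample sizes. Fix $\tau>1$ and let $n'=\lceil\tau n\rceil$. By (8), $\kappa_n\in\mathcal K_{n'}$ for large $n$. As $\psi_k$ does not depend on the sample size,
$$F_{n'}(\kappa_n)=F_n(\kappa_n)+\frac{(n'-n)a_{\kappa_n}}2+\frac{\kappa_n}2\log\frac{n'}n .$$
The last term is $o(F_n(\kappa_n))$ by (4). Apply (9) at $n'$, then (8), and use $L_{n'}/L_n\to\tau^{1/(s+1)}$. This gives
$$v_{n'}\le(1+o(1))\,\tau^{-1/(s+1)}\{v_n+(\tau-1)(1-\delta)\}.$$
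Iterating along a sequence $n_{i+1}=\lceil\tau n_i\rceil$, we obtain
$$\limsup_iv_{n_i}\le(1-\delta)\frac{\tau-1}{\tau^{1/(s+1)}-1}.$$
As $\tau\downarrow1$, the right side tends to $(1-\delta)(s+1)$, which contradicts (10). $\square$

The proof used the fact that the same weights serve at sample sizes $n$ and $\tau n$. Without that constraint, the logarithm can be removed.

**THEOREM 3.** *Let $f_0$ be as in Theorem 1, let $\varepsilon_n^*$ be given by (2), and let $\delta\in(0,1)$.*

(i) *For every sequence $\Pi^{(n)}$ of priors of the form (a)–(c) with Dirichlet parameters in $(0,M]$, even one chosen with knowledge of $f_0$,*
$$\Pi^{(n)}\big(d_H(f_0,f)\le(1-\delta)\varepsilon_n^*\mid X^{(n)}\big)\to0\quad P_0^\infty\text{-almost surely}.$$

(ii) *Fix $\lambda>0$, and let $\Pi^{(n)}$ be defined by*
$$\alpha_{j,k}=\frac12,\qquad\rho_n(k)\propto\left(\frac{qn}{e^\lambda k}\right)^{k/2},\quad1\le k\le n^{2/5}.\tag{11}$$
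*Put $k_n=(sAn/\lambda)^{1/(s+1)}$. Then, $P_0^\infty$-almost surely,*
$$\Pi^{(n)}\left(\left|\frac{4d_H^2(f_0,f)}{Ak_n^{-s}+2k_n/n}-1\right|\le\delta,\ \left|\frac K{k_n}-1\right|\le\delta\ \middle|\ X^{(n)}\right)\to1.$$
*In particular, for $\lambda=2$ the posterior radius is asymptotic to $\varepsilon_n^*$.*

PROOF. By Proposition 3, the probability in (i) is at most
$$o(1)+\max_{k\in\mathcal K_n}Q_k\big(d_H(f_0,f)\le(1-\delta)\varepsilon_n^*\big).$$
On $\mathcal K_n$ we have $a_k+2k/n\ge(1-o(1))\,4(\varepsilon_n^*)^2$. Assertion (i) thus follows from Proposition 2(iv).

For (ii), let $\omega_k$ be the unnormalized weights in (11). Put $L_n=nAk_n^{-s}/2$, which now has order $n^{1/(s+1)}$, and $x=k/k_n$. By Proposition 2(iii), uniformly on $\mathcal K_n$,
$$-\log(\omega_km_k)=\frac{na_k+\lambda k}2+o(\Lambda_k)=(1+o(1))L_n(x^{-s}+sx).$$
Moreover, $\sum_k\omega_k\le\exp(n^{2/5}\log n)$. The sets in Proposition 2(ii) therefore contribute at most $e^{-\sqrt n/4}$ to $\sum_k\omega_k\int e^{\ell_n}d\Pi_k$ for large $n$. As in the proof of Theorem 1, we obtain (7) with the present $k_n$. Proposition 2(iv) gives the conclusion. For $\lambda=2$, $k_n$ is the minimizer in (2). $\square$

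A posterior rate bounds the loss of the Bayes' estimator only from above, since the errors belonging to different partitions might cancel on averaging. The next theorem excludes such cancellation. Its proof rests on a leave-one-out identity in the spirit of the equations of state of Watanabe (2010).

**THEOREM 4.** *Under the assumptions of Theorem 1 or of Theorem 3(ii), and with the corresponding $k_n$,*
$$\frac{4d_H^2(f_0,\hat f_n)}{Ak_n^{-s}+k_n/n}\to1$$
*in $P_0^n$-probability. In particular, $d_H(f_0,\hat f_n)/\varepsilon_n(\gamma)\to1$ in probability for the priors of Theorem 1.*

PROOF. By (7), we can choose a nonrandom sequence $\delta_n\to0$ so slowly that $G_n=G_n(\delta_n)$ has posterior mass at least $1-1/n$ with probability tending to one. Below, $k$ ranges over $|k/k_n-1|\le\delta_n$. For large $n$ these values lie in $\mathcal K_n\cap\mathcal K_{n+1}$, and $\Lambda_k=O(k_n)$ at both sample sizes.

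Let $\mu$ be the prior used at sample size $n$, conditioned on $G_n$. Let $\mu_n$ and $\mu_{n+1}$ be its updates by $n$ and $n+1$ observations. Denote by $\tilde f(x)$ and $\sigma^2(x)$ the mean and variance of $f(x)$ under $\mu_n$, and put
$$W=\int\|f-\tilde f\|^2\,d\mu_n=\int\sigma^2/f_0.$$
With probability tending to one,
$$d_H^2(\hat f_n,\tilde f)\le\|\hat f_n-\tilde f\|_1\le2/n.\tag{12}$$
By Proposition 1(ii), $\tilde f/f_0\to1$ uniformly in $x$ and in the sample.

Since $d\mu_{n+1}/d\mu_n=f(X_{n+1})/\tilde f(X_{n+1})$,
$$E\left[\int\frac f{f_0}(X_{n+1})\,d\mu_{n+1}\ \middle|\ X^{(n)}\right]=\int\frac{\tilde f^2+\sigma^2}{\tilde f}=1+\int\frac{\sigma^2}{\tilde f}.$$
The measure $\mu_{n+1}$ is symmetric in the observations. Taking expectations therefore gives
$$E\int\{P_{n+1}(f/f_0)-1\}\,d\mu_{n+1}=E\int\frac{\sigma^2}{\tilde f}=(1+o(1))\,EW.\tag{13}$$

Apply Proposition 2(i) and (v) at sample size $n+1$. On $E_{n+1}$, the $Q_k$-mean of $P_{n+1}(f/f_0)-1$ equals
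$$\langle\bar f_k-f_k,\hat g_k\rangle+o(k_n/n)=(1+o(1))k_n/n.$$
Off $E_{n+1}$, the integrand is bounded by one in absolute value. As $\mu_{n+1}$ is a mixture of the $Q_k$, (13) yields $EW=(1+o(1))k_n/n$.

Return to sample size $n$ and let $\Delta=\min_k\|\bar f_k-\tilde f\|^2$. Decompose $W$ into its within-model and between-model parts. By Proposition 2(v), $W\ge(1-o(1))k_n/n+\Delta$ on $E_n$. Consequently,
$$E[\Delta\,\mathbb I_{E_n}]=o(k_n/n).$$
On $E_n$ we also have, uniformly in $k$,
$$\|\bar f_k-f_0\|^2=a_k+\|\bar f_k-f_k\|^2=(1+o(1))(Ak_n^{-s}+k_n/n).$$
By the triangle inequality, $\|\tilde f-f_0\|^2$ has the same equivalent in probability. Finally, $4d_H^2(f_0,\tilde f)=(1+o(1))\|\tilde f-f_0\|^2$, and (12) transfers the result to $\hat f_n$. $\square$

REMARK 2. Among the priors (11), $\lambda=2$ is best for the posterior and $\lambda=1$ is best for the Bayes' estimator. The difference arises because a posterior draw carries a second variance term $k_n/n$. Either choice gives the rates $n^{-1/3}$, $n^{-3/8}$ and $n^{-2/5}$ in cases (H), (P1) and (P2).

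## 3. Closing remarks

The logarithmic factors in Scricciolo (2003) have two origins. For the priors of Theorem 1, a factor $(\log n)^{1/2}$ comes from the method of proof. In cases (H) and (P1), the remaining factors $(\log n)^{1/3}$ and $(\log n)^{3/8}$ belong to the posterior, and no fixed prior with bounded Dirichlet parameters avoids them along the whole sequence of sample sizes.

The gain from smoothing is also real. At every density covered by (P1) or (P2), a polygon prior as in Theorem 1 beats every sequence of histogram priors in the family by a power of $n$. In case (P1), its leading constant depends only on the values and slopes of $f_0$ at the two endpoints.

All statements are pointwise in $f_0$, and the proofs use positivity. Theorems 2 and 3(i) concern the posterior, not its mean, and only priors of the form (a)–(c). Priors of a different structure, such as the block priors of Gao and Zhou (2016), can attain minimax rates without logarithms. We have not determined the constants for densities with zeros or jumps.

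## APPENDIX

We first record three facts about $g=\sum_jt_jN_j$. Write $k\|g\|_2^2=t^\top T_kt$. For histograms, $T_k$ is the identity. For polygons, direct integration gives
$$t^\top T_kt=\sum_jt_j^2-\frac16\sum_{j<k}(t_{j+1}-t_j)^2,$$
so that $T_k$ has eigenvalues $\{2+\cos(\pi j/k)\}/3$, $0\le j<k$. In both cases,
$$\frac1{3k}\sum_jt_j^2\le\|g\|_2^2\le\frac1k\sum_jt_j^2,\qquad\|g\|_\infty=\max_j|t_j|\le\sqrt{3k}\,\|g\|_2.\tag{14}$$
Since $\pi^{-1}\int_0^\pi\log(2+\cos u)\,du=\log\{(2+\sqrt3)/2\}$, we also have
$$\log\det T_k=k\log q+o(k).\tag{15}$$
Finally, $N_j$ is supported within distance $1/k$ of $c_j$. Hence, for a fixed continuous function $\varphi$, (14) gives
$$\Big\|\varphi g-\sum_j\varphi(c_j)t_jN_j\Big\|_2=o(\|g\|_2)\quad\text{uniformly in }g\in V_k.\tag{16}$$

**PROOF OF PROPOSITION 1.** Let $R_kh$ be the residual of $h$ after unweighted $L_2$-projection onto $V_k$. As $1\in V_k$, the function $g=f_k-f_0+R_kf_0$ belongs to $V_k^0$. By orthogonality and (16) with $\varphi=1/f_0$,
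$$\|g\|^2=\int(R_kf_0)\,g/f_0=o(\|R_kf_0\|\,\|g\|).$$
Thus $a_k\sim\|R_kf_0\|^2$. To evaluate this norm we use the interpolant $I_kh=\sum_jh(c_j)N_j$.

*Cases (H) and (P2).* Put $d=s/2$, and let $h$ satisfy the smoothness and boundary conditions of the case. In case (H), let $J$ be a bin. In case (P2), let $J$ be an interval between consecutive points of $0,c_1,\dots,c_k,1$. The function $h-I_kh$ vanishes at a point of $J$. In case (P2) so does its derivative, by Rolle's theorem or the boundary conditions. Hence
$$\sup_J|h-I_kh|\le k^{1/2-d}\|h^{(d)}\|_{L_2(J)},\qquad\|R_kh\|_2\le\|h-I_kh\|_2\le k^{-d}\|h^{(d)}\|_2.\tag{17}$$

With $\{y\}$ the fractional part of $y$, define
$$u_k(x)=\{kx\}-\tfrac12\quad\text{in case (H)},\qquad u_k(x)=\tfrac12\left[\left(\{kx-\tfrac12\}-\tfrac12\right)^2-\tfrac1{12}\right]\quad\text{in case (P2)}.$$
Integration over each $J$ shows that $u_k$ is $L_2$-orthogonal to $V_k$. We claim that
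$$\|k^dR_kh-h^{(d)}u_k\|_2\to0.\tag{18}$$

Suppose first that $h^{(d)}$ is continuous. In the two cases, Taylor's formula gives, uniformly on $[0,1]$ outside the bin edges,
$$k(h-I_kh)=h'u_k+o(1),\qquad k^2(h-I_kh)=h''u_k-h''/12+o(1).$$
By (16), the projection of $h^{(d)}u_k$ onto $V_k$ tends to zero in $L_2$. In case (P2), $\|R_kh''\|_2\to0$ as well. Applying $R_k$ proves (18). For general $h$, approximate $h^{(d)}$ in $L_2$ by continuous functions and use (17). In case (P2) the approximants are taken with integral zero, which preserves the boundary conditions.

The functions $u_k^2$ are uniformly bounded and have period $1/k$. Their mean is $1/12$ in case (H) and $1/720$ in case (P2). Thus (18) gives $k^s\|R_kf_0\|^2\to A$.

*Case (P1).* The first bound in (17), with $d=2$, still holds between midpoints. Let $b(y)=(\frac12-y)_+$ for $y\ge0$. Taylor's formula on the two outer half-bins gives
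$$(f_0-I_kf_0)(x)=-\frac{f_0'(0)}kb(kx)+\frac{f_0'(1)}kb(k(1-x))+r(x),\tag{19}$$
where $\|r\|_2=O(k^{-2})$ and $\|r\|_\infty=O(k^{-3/2})$.

Let $p$ be the polygon on $[0,\infty)$ with unit bins, constant on $[0,\frac12]$, whose value at $j-\frac12$ is
$$p_j=\frac{3-\sqrt3}8(\sqrt3-2)^{j-1}.$$
These values satisfy
$$\tfrac56p_1+\tfrac16p_2=\tfrac18=\int b,\qquad p_{j-1}+4p_j+p_{j+1}=0\quad(j\ge2).$$
The equations say that $\xi=b-p$ is orthogonal to every basis polygon on the half-line. Therefore
$$\int_0^\infty\xi^2=\int b^2-\int bp=\frac1{24}-\frac{p_1}8=\frac{3\sqrt3-1}{192}.$$
Since $p$ decays geometrically, truncation at the $k$th bin shows that $R_k[b(k\,\cdot)]-\xi(k\,\cdot)$ is exponentially small in $L_2[0,1]$. The same holds at the right endpoint, and the inner product of $\xi(kx)$ and $\xi(k(1-x))$ is exponentially small. Applying $R_k$ to (19) and using the continuity of $f_0$, we get $k^3\|R_kf_0\|^2\to A$.

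*The remaining assertions.* In all cases, (17) or (19) gives $\|f_0-I_kf_0\|_2=O(k^{-s/2})$ and $\|f_0-I_kf_0\|_\infty=O(k^{(1-s)/2})$. Applying (14) to $f_k-I_kf_0$ completes (i). Assertion (ii) follows from (i), (14) and the positivity of $f_0$.

For (iii), let $D=\|f-f_k\|_\infty$. By (14),
$$d_H^2(f,f_k)\ge\int\frac{(f-f_k)^2}{2(f+f_k)}\ge\frac{cD^2}{k(1+D)}.$$
Also $d_H(f,f_k)\le d_H(f_0,f)+\sqrt{a_k}=o(k^{-1/2})$. Hence $D\to0$ and $f/f_0\to1$ uniformly, which gives (3). On $B_k$ the hypothesis holds because $d_H^2(f_0,f)\le a_k+k^{-5/4}$.

For (iv), note that $f_0$ lies in no $\mathcal M_k$, since continuous histograms and continuously differentiable polygons are constant. Each $\mathcal M_k$ is compact. If (iv) failed, we would thus have $k^sd_H^2(f_0,f)\to0$ along a sequence with $k\to\infty$ and $f\in\mathcal M_k$. This contradicts (i) and (3). $\square$

The next proof uses two standard inequalities.

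- If a function $F$ of $n$ independent variables changes by at most $b$ when one variable is changed, then $P(F>EF+t)\le\exp\{-2t^2/(nb^2)\}$ (McDiarmid, 1989).
- If a martingale $Y$ starts at zero, has increments bounded by $b$ in absolute value, and has conditional variances summing to at most $v$, then $P(|Y_n|>t)\le2\exp\{-t^2/(2v+2bt/3)\}$ (Freedman, 1975).

**PROOF OF PROPOSITION 2.** *Assertion (i).* Let $h_1=(f_k-f_0)/\sqrt{a_k}$, and let $h_2,\dots,h_k$ be an orthonormal basis of $V_k^0$ for $\langle\cdot,\cdot\rangle$. The vector $\Phi=(h_1,\dots,h_k)^\top/f_0$ has mean zero and identity covariance under $P_0$. By (14) and Proposition 1(i), its Euclidean norm satisfies $|\Phi|^2\le Ck$.

Put $S_m=\sum_{i\le m}\Phi(X_i)$ and let $\|\cdot\|_F$ be the Frobenius norm. The variables $\|P_n\Phi\Phi^\top-I\|_F$ and $|S_m|$, $m\le n$, have means at most $Ck/\sqrt n$ and $\sqrt{nk}$. Changing one observation changes them by at most $Ck/n$ and $C\sqrt k$. By McDiarmid's inequality, outside an event of probability $O(n^{-3})$,
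$$\|P_n\Phi\Phi^\top-I\|_F\le Ck\sqrt{\frac{\log n}n},\qquad\max_{m\le n}|S_m|\le C\sqrt{nk\log n}.\tag{20}$$

Apply Freedman's inequality to the first coordinate of $S_n$, with $v=n$ and $b=O(\sqrt k)$. Apply it also to
$$\sum_{i\le n}S_{i-1}^\top\Phi(X_i)\,\mathbb I\{|S_{i-1}|\le C\sqrt{nk\log n}\},$$
with $v=O(n^2k\log n)$ and $b=O(k\sqrt{n\log n})$. Outside a further event of probability $O(n^{-3})$, we obtain $P_n\Phi_1=O(\sqrt{\log n/n})$ and
$$\sum_{i\le n}S_{i-1}^\top\Phi(X_i)=O\big(n\sqrt k\log n+k\sqrt n(\log n)^{3/2}\big)=o(nk).$$
On $E_n$ we require these bounds for every $k\in\mathcal K_n$. Then
$$|S_n|^2=\sum_i|\Phi(X_i)|^2+2\sum_iS_{i-1}^\top\Phi(X_i)=(1+o(1))nk.$$
Set $\hat g_k=\sum_{j\ge2}(P_n\Phi_j)h_j$, so that $n\|\hat g_k\|^2=(1+o(1))k$. The remainder in (i) is $\sqrt{a_k}\,P_n\Phi_1=O(\sqrt{\Lambda_k}\log n/n)$. It is $o(\Lambda_k/n)$ because $\Lambda_k\ge n^{1/10}$.

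*Expansion of the likelihood.* For $f=f_k+g\in B_k$, put $u=f/f_0-1$. Proposition 1(ii) gives $\|u\|_\infty=O(n^{-1/80})$, and (20) gives $P_nu^2=(1+O(n^{-1/80}))(a_k+\|g\|^2)$. Expanding $\log(1+u)$ to second order, we find, uniformly on $B_k$,
$$\ell_n(f_k+g)=-\frac{na_k}2+n\langle g,\hat g_k\rangle-\frac n2\|g\|^2+o(\Lambda_k+n\|g\|^2).\tag{21}$$

*Assertion (ii).* Let $r=k^{-5/8}$. Then $nr^2\ge\sqrt n$ and $\Lambda_k=o(nr^2)$. For $\|g\|=r$, (21) gives
$$\ell_n(f_k+g)=-na_k/2-(\tfrac12+o(1))nr^2,\qquad\ell_n(f_k)=-na_k/2+o(nr^2).$$
On the boundary of $B_k$, $\ell_n$ is therefore below both $\ell_n(f_k)$ and $-\sqrt n/3$. Concavity along segments starting at $f_k$ extends the latter bound to $\mathcal M_k\setminus B_k$.

For $j<n^{1/10}$ and $f\in\mathcal M_j$, round each coefficient of $f$ up to a multiple of $1/n$. The resulting function $h\ge f$ has $1\le\int h\le1+1/n$, and there are at most $(nj+1)^j$ such functions. Proposition 1(iv), applied to $h/\int h\in\mathcal M_j$, gives
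$$Ee^{\ell_n(h)/2}=\Big(\int\sqrt{hf_0}\Big)^n\le e^{1/2}\exp(-cnj^{-s})\le e^{1/2}\exp(-cn^{3/5}).$$
By Markov's inequality and a union bound, $\ell_n(h)\le-\sqrt n$ for all these $h$ and $j$, except on an event of probability $O(n^{-2})$. Adding this requirement completes the definition of $E_n$.

*Assertion (iii).* Drop the index $k$ from the Dirichlet parameters. The prior density of $(\theta_1,\dots,\theta_{k-1})$ is
$$\Gamma(\bar\alpha)\,k^{1-\bar\alpha}\prod_j\frac{\theta_j^{\alpha_j-1}}{\Gamma(\alpha_j)}.$$
Let $\zeta_k$ be this expression with each $\theta_j$ replaced by $f_0(c_j)$. On $B_k$ we have $\theta_j=f(c_j)=(1+o(1))f_0(c_j)$, so the prior density is $\zeta_ke^{o(k)}$ there.

Put $y=\sqrt n(g-\hat g_k)$, and let $\nu$ be the standard Gaussian law on $(V_k^0,\|\cdot\|)$. By (21), the product of $e^{\ell_n}$ and the prior density equals, on $B_k$,
$$\zeta_k\exp\left\{-\frac{na_k}2+\frac k2-\frac{\|y\|^2}2+R(y)\right\},\qquad|R(y)|\le\eta_n(\Lambda_k+\|y\|^2),$$
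where $\eta_n\to0$ is nonrandom. The set $\{\|y\|^2\le2k\}$ has $\nu$-probability at least $\frac12$ and corresponds to a subset of $B_k$. Moreover, $\int e^{t\|y\|^2}d\nu=(1-2t)^{-(k-1)/2}$ for $t<\frac12$. Hence
$$\int_{B_k}e^R\,d\nu=e^{o(\Lambda_k)},\qquad\int_{B_k}e^{2R}\,d\nu=e^{o(\Lambda_k)}.\tag{22}$$

It remains to find the Gaussian normalizing constant. Consider the quadratic form $k\|\sum_jt_jN_j\|^2$ on $\mathbb R^k$. By (16) with $\varphi=f_0^{-1/2}$, it is uniformly $1+o(1)$ times the form with matrix $HT_kH$, where $H=\mathrm{diag}(f_0(c_j)^{-1/2})$. By (15), its log-determinant is $k(\log q-\int\log f_0)+o(k)$.

The eigenvalues of the form lie in a fixed interval $[c,C]$. By interlacing, restriction to $\sum_jt_j=0$ changes the log-determinant by $O(1)$. Passing to the coordinates $t_1,\dots,t_{k-1}$ adds $\log k$. Since $\log n=o(k)$,
$$\log\int e^{-\|y\|^2/2}\,d\theta_1\cdots d\theta_{k-1}=\frac k2\log\frac{2\pi k}{qn}+\frac k2\int\log f_0+o(k).$$
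Together with (22), this proves the expansion in (iii), with
$$D_k=-\log\zeta_k-\frac k2\log(2\pi e)-\frac k2\int\log f_0.$$

For $0<\alpha\le M$ we have $\log\Gamma(\alpha)=-\log\alpha+O(1)$. For $0<\bar\alpha\le Mk$, Stirling's formula gives $\log\Gamma(\bar\alpha+1)-\bar\alpha\log k=O(k)$. These two relations give the general estimate of $D_k$. If all $\alpha_j=\frac12$, Stirling's formula gives
$$\log\zeta_k=-\frac k2\log(2\pi e)-\frac k2\int\log f_0+o(k),$$
and so $D_k=o(k)$.

*Assertions (iv) and (v).* Under $Q_k$, the variable $y$ has $\nu$-density proportional to $\mathbb I_{B_k}e^R$. By Jensen's inequality, the Cauchy–Schwarz inequality and (22), every continuous function $T$ of $y$ satisfies
$$\int T\,dQ_k\le\log\int e^T\,dQ_k\le o(\Lambda_k)+\frac12\log\int e^{2T}\,d\nu,\tag{23}$$
with a remainder that does not depend on $T$.

Put $z=\sqrt n\,\hat g_k$, so that $n\|f-f_k\|^2=\|y+z\|^2$. For $|t|\le\frac18$,
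$$\log\int e^{2t\|y+z\|^2}d\nu=-\frac{k-1}2\log(1-4t)+\frac{2t\|z\|^2}{1-4t}=4tk+O(t^2k)+o(k).$$
Use (23) with $T=t(\|y+z\|^2-2k)$, taking for $t$ a small positive and a small negative multiple of $\delta\in(0,1)$. Markov's inequality gives
$$Q_k\big(\,|n\|f-f_k\|^2-2k|>\delta\Lambda_k\big)\le e^{-ck}.$$
As $\Lambda_k\le na_k+2k$, assertion (iv) follows from (3).

Let $\bar y=\int y\,dQ_k$. With $T=\langle y,\bar y\rangle/2$, (23) gives $\|\bar y\|^2/2\le o(\Lambda_k)+\|\bar y\|^2/4$, which is the first part of (v). With $T=-t\|y\|^2$ for fixed $t>0$, it gives
$$\int\|y\|^2\,dQ_k\ge(k-1)\frac{\log(1+4t)}{4t}-o(\Lambda_k).$$
Since $t$ can be arbitrarily small, subtracting $\|\bar y\|^2$ proves the second part. $\square$

**PROOF OF PROPOSITION 3.** Put $r=n^{-5/16}$. If $k<n^{1/10}$, Proposition 1(iv) gives $d_H^2(f_0,f)\ge cn^{-2/5}>r^2$ on $\mathcal M_k$. If $k\in\mathcal K_n$, then $kr^2\to0$, and (3) gives $\|f-f_k\|\le3r\le k^{-5/8}$ on $U_n\cap\mathcal M_k$.

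Now let $k>n^{2/5}$ and write $f_k=\sum_j\theta_j^*N_j$, where $c\le\theta_j^*\le C$. The equivalence of norms on linear functions, applied between consecutive midpoints, gives $k^{-1}\sum_j|t_j|\le C\|\sum_jt_jN_j\|_1$ for polygons. For histograms this is immediate. Hence, on $U_n$,
$$\frac1k\sum_j|\theta_j-\theta_j^*|\le C\|f-f_k\|_1\le C(2r+\sqrt{a_k})\le C_1r.$$
Call an index $j$ *accurate* if $|\theta_j-\theta_j^*|\le4C_1r$. On $U_n$, at least $3k/4$ indices are accurate.

Expanding the product $\prod_i\sum_j\theta_jN_j(X_i)$ shows that $\Pi_k(\cdot\mid X^{(n)})$ is a mixture of Dirichlet laws with parameters $\alpha_{j,k}+n_j$, where the $n_j$ are nonnegative integers with sum $n$. Fix one component of the mixture. The set $\mathcal J=\{j:n_j\le2n/k\}$ has at least $k/2$ elements. On $U_n$ it therefore contains at least $k/4$ accurate indices.

For $j\in\mathcal J$, the variable $\log\{\theta_j/(k-\theta_j)\}$ is distributed as $\log Z-\log Z'$. Here $Z$ and $Z'$ are independent gamma variables, and $Z$ has shape $a=\alpha_{j,k}+n_j\le M+2n^{3/5}$. The density of $\log Z$ is at most $a^ae^{-a}/\Gamma(a)\le\sqrt a$, by Stirling's lower bound, and convolution preserves this bound. Accuracy confines $\log\{\theta_j/(k-\theta_j)\}$ to an interval of length $O(r)$. Each $j\in\mathcal J$ is thus accurate with probability $O(rn^{3/10})=O(n^{-1/80})$.

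Markov's inequality, applied to the number of accurate indices in $\mathcal J$, shows that $U_n$ has probability $O(n^{-1/80})$ under this component. The bound is uniform over the components, so it holds for the mixture. $\square$

## REFERENCES

Clarke, B. S. and Barron, A. R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* **41** 37–60.

Dellaportas, P., Forster, J. J. and Ntzoufras, I. (2012). Joint specification of model space and parameter space prior distributions. *Statist. Sci.* **27** 232–246.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.* **44** 318–345.

Ghosal, S., Lember, J. and van der Vaart, A. W. (2008). Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.* **2** 63–89.

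Hall, P. and Hannan, E. J. (1988). On stochastic complexity and nonparametric density estimation. *Biometrika* **75** 705–714.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, 148–188. Cambridge Univ. Press, Cambridge.

Rousseau, J. and Szabó, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.* **48** 2155–2179.

Scricciolo, C. (2003). Asymptotics for Bayesian histograms. Working Paper 2003.13, Dipartimento di Scienze Statistiche, Università di Padova.

Scricciolo, C. (2007). On rates of convergence for Bayesian density estimation. *Scand. J. Statist.* **34** 626–642.

Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. *Scand. J. Statist.* **42** 1194–1213.

Simensen, O. H., Christensen, D. and Hjort, N. L. (2025). Random irregular histograms. arXiv:2505.22034.

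Watanabe, S. (2010). Equations of states in singular statistical estimation. *Neural Networks* **23** 20–34.

Yu, B. and Speed, T. P. (1992). Data compression and histograms. *Probab. Theory Related Fields* **92** 195–229.
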